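# Fixed-rank convergence of inexact subspace iteration for low-rank tensor eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dektor, DelMastro, Ye, Van Beeumen and Yang gave a bound on the truncation error under which one step of inexact subspace iteration makes progress. We replace their bound by the exact one, show that rank truncation can violate even this at arbitrarily large ranks, and prove a different criterion that TT-SVD truncation does satisfy. Suppose that the order-$d$ eigenproblem has an orthonormal eigenbasis and relative gap $\gamma$, and that all vectors in the $m$-dimensional target space have tensor train ranks at most $r$. Let $\omega>0$ be the product of the cosines of the initial principal angles. Then subspace iteration with separately truncated basis vectors converges linearly at a fixed rank $O(dr/(\gamma\omega)^2)$, with no assumption on the truncation errors. For $r\ge3$ and $\gamma\le1/8$ this rank is optimal in the worst case, up to an absolute constant. If the target is only sufficiently close to low rank, the attainable error scales like $\gamma^{-1/2}$, which is also optimal. For Hermitian matrices with an exactly low-rank target and known spectral bounds, a momentum filter of degree $O(\gamma^{-1/2})$ halves the error in each iteration at truncation rank $O(dr/(\gamma\omega^2))$. The truncated Chebyshev recurrence can instead move away from the target at every rank $R\ge2$.

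## 1. Introduction

We consider the computation of $m$ extreme eigenpairs

$$A\psi=\lambda\psi,\qquad A\in\mathbb C^{N\times N},\qquad N=n_1\cdots n_d,$$

when $N$ is too large for vectors to be stored, but $A$ and the wanted eigenvectors have compact tensor train (TT) representations. Dektor, DelMastro, Ye, Van Beeumen and Yang [1] run subspace iteration with each basis vector stored as a separate TT and truncated after every operation. Their main result [1, Theorem 4.4] assumes an orthonormal eigenbasis $[\Psi,\Psi_\perp]$, where $\Psi$ holds the $m$ dominant eigenvectors. It writes one iteration as $V'=AV\Phi+E$, with $\Phi$ the matrix of Rayleigh–Ritz coefficients, and states that the largest principal angle to the target decreases if

$$\|E\|_2<\left(\frac{|\lambda_m|}{\kappa_2(\Psi^*V\Phi)}-|\lambda_{m+1}|\right)\frac{\|\Psi^*V\Phi\|_2\,\|\Psi_\perp^*V\Phi\|_2}{\|V\Phi\|_2}.\tag{1.1}$$

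This leaves open which truncation rank, if any, guarantees convergence.

General analyses of inexact subspace iteration [2, 3, 4] do not answer that question. Hardt and Price [3] tolerate arbitrary errors of the order of the gap times the desired accuracy. Aguié, Even and Massoulié [5] obtain the same tolerance with momentum and show that its order cannot be improved. A truncation error, however, can be as large as the current error of the iterate, with no factor of the gap.

More is known for a single vector. Yuan and Zhang [6] analyze the power method with entrywise truncation. Chandra, Wang and Zhang [7], building on work of Kirby et al., prove that it reaches a prescribed accuracy from any positive overlap, with a sparsity level proportional to the inverse squared gap. Liu and Aravkin [8] treat several sparse vectors, but their bound contains an additive truncation term that does not vanish as the iterates converge. In the TT format, Bachmayr, Krämer and Pfeffer [9] analyze a rank-adaptive solver for one eigenvector and a good initial guess, and propose a block version. For gapped local Hamiltonians on a chain, a different algorithm finds the ground state in polynomial time without an initial guess [10].

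The difficulty for $m>1$ is that each column is truncated by a different projector. Errors that were orthogonal can become aligned, so the largest principal angle can grow by a factor of order $\sqrt m$, however large the rank. We therefore measure progress by the product of the cosines of all principal angles, and prove a criterion (Theorem 4.2) that requires only the component of $E$ in the target space to be small. The other component need only preserve a contraction in the Frobenius norm.

Assume that every vector in the target space has TT ranks at most $r$. Let $\gamma$ be the relative gap and let $\cos\Omega_0>0$ be the initial product of cosines. Our main result, Theorem 4.3, is that the iteration with TT-SVD truncation to rank

$$R\ \ge\ r+\frac{36(d-1)r}{\gamma^2\cos^2\Omega_0}\tag{1.2}$$

converges with factor $1-\gamma/2$ per step. The number $m$ enters only through $r$, $\gamma$ and $\Omega_0$. For Hermitian $A$ this covers Algorithm 2 of [1]. Theorem 6.2 shows that (1.2) is optimal up to an absolute constant when $r\ge3$ and $\gamma\le1/8$.

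For Hermitian $A$ with known spectral bounds, Theorem 4.5 gives a filter that reduces the number of matrix-vector products from order $\gamma^{-1}$ to order $\gamma^{-1/2}$, and the truncation rank from order $\gamma^{-2}$ to order $\gamma^{-1}$. A variant halves the tangent of the *largest* principal angle in each iteration. Its rank depends on the start only through that angle and has one further factor $m$.

All results assume exact arithmetic, and those on truncation concern TT-SVD. They are useful when the initial overlap is not exponentially small.

Section 2 establishes the properties of TT-SVD that we need, and Section 3 states the algorithms. Section 4 contains the convergence analysis and Section 5 the cost. Section 6 gives examples that show the limits of the results.

## 2. Low-rank tensor representation

We identify $\mathbb C^N$ with $\mathbb C^{n_1\times\cdots\times n_d}$, $d\ge2$, and write $\|\cdot\|$ for the Euclidean norm.

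### 2.1. Tensor train format

The $j$th unfolding of a tensor is the matrix with row index $(i_1,\dots,i_j)$ and column index $(i_{j+1},\dots,i_d)$. The TT ranks are the ranks of the $d-1$ unfoldings. A tensor with ranks at most $R$ and mode sizes at most $n$ can be stored with $O(dnR^2)$ numbers [11].

### 2.2. TT rank-truncation

TT-SVD [11] with rank $R$ can be described as follows. Set $P_0=I$. For $j=1,\dots,d-1$, take the $j$th unfolding of $P_{j-1}w$, and let $\mathcal X_j$ be the span of its $R$ leading left singular vectors, or its column space if the rank is smaller. Let $P_j$ be the orthogonal projector onto $\mathcal X_j\otimes\mathbb C^{n_{j+1}\cdots n_d}$. Since $\mathcal X_j\subset\mathcal X_{j-1}\otimes\mathbb C^{n_j}$, the projectors decrease: $P_0\succeq P_1\succeq\dots\succeq P_{d-1}=:P$. The output is $\mathfrak T(w)=Pw$. Ties may be broken arbitrarily.

Throughout, for $R\ge r\ge1$,

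$$\epsilon=\sqrt{\frac{(d-1)r}{R-r+1}}.$$

**Lemma 2.1.** *Let $\phi$ have TT ranks at most $r$. Put $\delta=\|w-\phi\|$ and $e=w-\mathfrak T(w)$. Then $e\perp\mathfrak T(w)$, and*

1. $|\langle y,e\rangle|\le\epsilon\delta\|y\|$ *for every $y$ with TT ranks at most $r$;*
2. $\|\mathfrak T(w)-\phi\|\le(1+\epsilon)\delta$;
3. $|\langle\phi,e\rangle|\le\epsilon(1+\epsilon)\delta^2$;
4. $\|e\|\le\sqrt{1+\epsilon^2}\,\delta$.

*Proof.* Orthogonality holds because $P$ is an orthogonal projector. The projectors $D_j=P_{j-1}-P_j$ are mutually orthogonal and sum to $I-P$. Both $P_{j-1}$ and $D_j$ act on the $j$th unfolding by left multiplication.

The $j$th unfolding of $P_{j-1}w$ is within Frobenius distance $\delta$ of that of $P_{j-1}\phi$, which has rank at most $r$. By the Eckart–Young theorem its singular values satisfy $(R-r+1)\sigma_{R+1}^2\le\delta^2$. The $j$th unfolding of $D_jw$ has spectral norm $\sigma_{R+1}$.

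Fix $y$ with ranks at most $r$. Let $Q_j$ act on the $j$th unfolding by projecting from the left onto the column space of the unfolding of $D_jy$. This space has dimension at most $r$. Thus $Q_j\preceq D_j$, $Q_jy=D_jy$, and

$$\|Q_jw\|^2=\|Q_jD_jw\|^2\le \frac{r\delta^2}{R-r+1}.$$

Hence $Q=\sum_jQ_j$ is an orthogonal projector with

$$Q\preceq I-P,\qquad Qy=(I-P)y,\qquad\|Qw\|\le\epsilon\delta.$$

In particular $\langle y,e\rangle=\langle Qy,Qw\rangle$, which gives (1).

Now take $y=\phi$, so that $(P+Q)\phi=\phi$. The identity $Pw-\phi=(P+Q)(w-\phi)-Qw$ gives (2). Next, $\|Q\phi\|=\|(I-P)(\phi-Pw)\|\le(1+\epsilon)\delta$, which gives (3). Finally, $e=Qw+(I-P-Q)(w-\phi)$ is an orthogonal decomposition, which gives (4). ∎

The idea that a larger rank makes truncation almost nonexpansive comes from sparse hard thresholding [6, 12]. The preservation of overlaps with low-rank states is used in [10]. A local TT-SVD bound, depending on the smallest singular values of $\phi$, appears in [13].

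## 3. Filtered subspace iteration

### 3.1. Subspace iteration

All iterations below have the following form, for a possibly nonlinear map $\mathcal F:\mathbb C^N\to\mathbb C^N$.

> **Algorithm 1.** Given $Z^{(0)}\in\mathbb C^{N\times m}$, repeat for $i=0,1,\dots$:
>
> 1. Form an orthonormal basis $u_1,\dots,u_m$ of the range of $Z^{(i)}$. For Hermitian $A$, use the Ritz vectors.
> 2. Set $Z^{(i+1)}=[\mathcal F(u_1),\dots,\mathcal F(u_m)]$.

The *plain iteration* uses

$$\mathcal F(u)=\mathfrak T\big(A\,\mathfrak T(u)\big).\tag{3.1}$$

For Hermitian $A$ this is [1, Algorithm 2], with each Ritz vector truncated once as a whole. The normalization performed there does not change the subspaces. Our convergence proofs hold for any orthonormal basis in step 1.

### 3.2. Momentum filtering

Let $A$ be Hermitian, with the unwanted eigenvalues in $[a,b]$ and the wanted ones below $a$. Put $H=(A-aI)/(b-a)$, and

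$$a_j=\frac{j(j+1)}4,\qquad\alpha_j=a_{j+1}-a_j=\frac{j+1}2,\qquad\beta_j=\frac{\alpha_j}{a_{j+1}}=\frac2{j+2}.$$

> **Algorithm 2 (the filter $\mathcal M$ of degree $k$).** Set $y_0=z_0=\mathfrak T(u)$. For $j=0,\dots,k-1$, compute
> $$x_j=(1-\beta_j)y_j+\beta_jz_j,\qquad z_{j+1}=\mathfrak T(z_j-\alpha_jHx_j),\qquad y_{j+1}=(1-\beta_j)y_j+\beta_jz_{j+1}.$$
> Return $\mathcal M(u)=\mathfrak T(y_k)$.

Inside the loop only $z_j$ is truncated, while $x_j$ and $y_j$ are kept as linear combinations of $z_0,\dots,z_j$. The recurrence is Nesterov's acceleration [14] in the form of Auslender and Teboulle [15], applied to an indefinite quadratic with $\mathfrak T$ in place of a convex projection.

## 4. Upper bounds on truncation error

Let $[\Psi,\Psi_\perp]$ be unitary, with $\Psi$ spanning the target space $\mathcal U$ of dimension $m$. Write $\Pi=\Psi\Psi^*$ and $\Pi_\perp=I-\Pi$. Except where stated otherwise, the columns of $[\Psi,\Psi_\perp]$ are eigenvectors of $A$, and

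$$|\lambda_1|\ge\dots\ge|\lambda_m|>0,\qquad|\lambda_m|>|\lambda_{m+1}|\ge\dots\ge|\lambda_N|,\qquad|\lambda_{m+1}|\le\rho|\lambda_m|,\tag{4.1}$$

where $\rho=1-\gamma\in(0,1)$. We put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

For $Z$ of rank $m$, let $\theta_1,\dots,\theta_m$ be the principal angles between its range and $\mathcal U$. Define the largest angle $\Theta(Z)$ and the *volume angle* $\Omega(Z)$ by

$$\Theta(Z)=\max_j\theta_j,\qquad\cos\Omega(Z)=\prod_j\cos\theta_j.$$

Then $\Theta\le\Omega$. If $\Psi^*Z$ is invertible, the nonzero singular values of $T_Z=\Psi_\perp^*Z(\Psi^*Z)^{-1}$ are the nonzero $\tan\theta_j$ [16]. Hence

$$\tan\Theta(Z)=\|T_Z\|_2,\qquad1+\tan^2\Omega(Z)=\det(I+T_ZT_Z^*).\tag{4.2}$$

The quantity $\cos^2\Omega$ has been used as a measure of progress in streaming subspace estimation [17]. We abbreviate $\Theta_i=\Theta(Z^{(i)})$ and $\Omega_i=\Omega(Z^{(i)})$.

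### 4.1. Arbitrary errors

We first find the best possible right-hand side in (1.1). For $m=1$ the geometry is that of [1, Section 4.1].

**Theorem 4.1.** *Let $W=V\Phi$ have rank $m$ and $\theta=\Theta(W)\in(0,\pi/2)$. Put*

$$\delta_*=\min_{\|x\|=1}\Big(\sin\theta\,\|\Pi AWx\|-\cos\theta\,\|\Pi_\perp AWx\|\Big).$$

*If $\|E\|_2<\delta_*$, then $AW+E$ has rank $m$ and $\Theta(AW+E)<\theta$. This conclusion fails for some $E$ with $\|E\|_2=\delta_*$. Moreover, $\delta_*$ is at least the right-hand side of (1.1), and*

$$\delta_*\ge(|\lambda_m|-|\lambda_{m+1}|)\,\sigma_m(W)\sin\theta\cos\theta>0.\tag{4.3}$$

*Proof.* The function $\chi(y)=\sin\theta\|\Pi y\|-\cos\theta\|\Pi_\perp y\|$ is 1-Lipschitz by Cauchy–Schwarz. It is positive exactly when $y\ne0$ makes an angle less than $\theta$ with $\mathcal U$. This proves the first claim.

Put $C=\Psi^*W$ and $F=\Psi_\perp^*W$. Then

$$\chi(AWx)\ge|\lambda_m|\sin\theta\,\|Cx\|-|\lambda_{m+1}|\cos\theta\,\|Fx\|.$$

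The inequalities $\|Cx\|\ge\cos\theta\|Wx\|$ and $\|Fx\|\le\sin\theta\|Wx\|$ give (4.3). They also give $\cos\theta\le\|C\|_2/\|W\|_2$ and $\sin\theta\ge\|F\|_2/\|W\|_2$. Therefore

$$\delta_*\ge\big(|\lambda_m|\sigma_m(C)-|\lambda_{m+1}|\|C\|_2\big)\frac{\|F\|_2}{\|W\|_2},$$

which is the right-hand side of (1.1).

Finally, let $x$ attain the minimum and put $y=AWx$. Choose unit vectors $p\in\mathcal U$ and $p'\perp\mathcal U$ with $y=\|\Pi y\|p+\|\Pi_\perp y\|p'$. The matrix $E=\delta_*(\cos\theta\,p'-\sin\theta\,p)x^*$ has norm $\delta_*$, and $\chi(y+Ex)=0$. ∎

Thus the condition number factor in (1.1), which can make that bound negative, is unnecessary. But Proposition 6.1 shows that TT-SVD can exceed $\delta_*$ at arbitrarily large ranks. A different criterion is needed.

### 4.2. A criterion for the volume angle

The next theorem holds for any subspace $\mathcal U$ and makes no reference to $A$.

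**Theorem 4.2.** *Let $U\in\mathbb C^{N\times m}$ have orthonormal columns, with $\Theta=\Theta(U)<\pi/2$, $\Omega=\Omega(U)$ and $S=\|\Psi_\perp^*U\|_F$. Suppose that $Z\in\mathbb C^{N\times m}$ satisfies, for some invertible $G$ and some $\eta>0$, $\nu\ge0$,*

$$\|G^{-1}\|_2\,\|\Psi_\perp^*Z\|_F\le\eta S,\qquad\|G^{-1}\Psi^*Z-\Psi^*U\|_2\le\nu S.\tag{4.4}$$

*(a) If $\eta+\nu\tan\Omega\le1$, then $Z$ has rank $m$ and*

$$\tan\Omega(Z)\le\frac{\eta}{1-\nu\tan\Omega}\,\tan\Omega.$$

*(b) If $\nu\sqrt m\tan\Theta<1$, then $Z$ has rank $m$ and*

$$\tan\Theta(Z)\le\frac{\eta\sqrt m}{1-\nu\sqrt m\tan\Theta}\,\tan\Theta.$$

*Proof.* Put $C=\Psi^*U$ and $c=\sigma_m(C)=\cos\Theta$. We claim that

$$S/c\le\min\{\tan\Omega,\ \sqrt m\tan\Theta\}.\tag{4.5}$$

The second bound follows from $S^2=\sum_j\sin^2\theta_j$. For the first, let $\theta_m=\Theta$. Then

$$\tan^2\Omega=\frac1{c^2}\prod_{j<m}(1+\tan^2\theta_j)-1\ge\tan^2\Theta+\frac1{c^2}\sum_{j<m}\tan^2\theta_j\ge\frac{S^2}{c^2}.$$

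Put $X=G^{-1}\Psi^*Z-C$. In either case $\|XC^{-1}\|_2\le\nu S/c<1$, so $\Psi^*Z=G(I+XC^{-1})C$ is invertible. Define

$$q=\frac{\eta}{1-\nu S/c},\qquad B=\frac{\|G^{-1}\|_2}{\eta}\,\Psi_\perp^*Z,\qquad M=\frac{1-\nu S/c}{\|G^{-1}\|_2}\,(I+XC^{-1})^{-1}G^{-1}.$$

Then

$$T_Z=q\,BC^{-1}M,\qquad\|B\|_F\le S,\qquad\|M\|_2\le1.$$

Hence $\|T_Z\|_2\le qS/c$, and (b) follows from (4.5).

For (a), consider

$$f(t)=\det\big(I+t\,BC^{-1}C^{-*}B^*\big)=\frac{\det(C^*C+tB^*B)}{|\det C|^2}.$$

This is a polynomial with nonnegative coefficients and $f(0)=1$. Since $\|C\|_F^2=m-S^2$, the positive definite matrix $C^*C+B^*B$ has trace at most $m$. By the arithmetic–geometric mean inequality its determinant is at most 1. Thus

$$f(1)\le|\det C|^{-2}=1+\tan^2\Omega.$$

We have $T_ZT_Z^*\preceq q^2BC^{-1}C^{-*}B^*$, and $q\le1$ by (4.5). So (4.2) gives

$$\tan^2\Omega(Z)\le f(q^2)-1\le q^2\big(f(1)-1\big)\le q^2\tan^2\Omega.$$

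Bounding $q$ by (4.5) completes the proof. ∎

To compare this with (1.1), take $Z=AU+E$ and $G=\Lambda$. The second condition in (4.4) restricts only $\Psi^*E$. The first allows $\Psi_\perp^*E$ to be as large as $\Psi_\perp^*AU$ itself, whatever the gap, provided that their sum is not too large.

Condition (4.4) can be checked one column at a time. We say that a map $\mathcal F$ *has constants* $(\eta,\nu)$ if there is an invertible $G$ such that, for all $u$,

$$\|G^{-1}\|_2\|\Psi_\perp^*\mathcal F(u)\|\le\eta\|\Psi_\perp^*u\|,\qquad\|G^{-1}\Psi^*\mathcal F(u)-\Psi^*u\|\le\nu\|\Psi_\perp^*u\|.$$

Summing squares over the columns then gives (4.4). If $\mathcal F_1$ and $\mathcal F_2$ have constants $(\eta_1,\nu_1)$ and $(\eta_2,\nu_2)$, the choice $G=G_2G_1$ and the triangle inequality show that

$$\mathcal F_2\circ\mathcal F_1\ \text{ has constants }\ (\eta_1\eta_2,\ \nu_1+\eta_1\nu_2).\tag{4.6}$$

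### 4.3. Subspace iteration with truncation

We now assume that

$$\text{every vector in }\mathcal U\text{ has TT ranks at most }r.\tag{4.7}$$

If each wanted eigenvector has ranks at most $r_0$, then $r=mr_0$ is always admissible.

**Theorem 4.3.** *Assume (4.1) and (4.7). Let $\Omega_0<\pi/2$ and let $R$ satisfy (1.2). Then all iterates of the plain iteration (3.1) have rank $m$, and*

$$\tan\Omega_{i+1}\le\frac{\rho(1+\epsilon)^2}{1-2\epsilon\tan\Omega_i}\,\tan\Omega_i\le\Big(1-\frac\gamma2\Big)\tan\Omega_i.$$

*In particular, $\tan\Theta_i\le(1-\gamma/2)^i\tan\Omega_0$.*

*Proof.* Apply Lemma 2.1 with $\phi=\Pi w$. Part (2), and part (1) for unit vectors $y\in\mathcal U$, give

$$\|\Pi_\perp\mathfrak T(w)\|\le(1+\epsilon)\|\Pi_\perp w\|,\qquad\|\Pi(w-\mathfrak T(w))\|\le\epsilon\|\Pi_\perp w\|.\tag{4.8}$$

So $\mathfrak T$ has constants $(1+\epsilon,\epsilon)$, with $G=I$. The matrix $A$ has constants $(\rho,0)$, with $G=\Lambda$. By (4.6), the map (3.1) has constants

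$$\big(\rho(1+\epsilon)^2,\ \epsilon+\epsilon\rho(1+\epsilon)\big).$$

By (1.2), $\epsilon\le\gamma\cos\Omega_0/6$. Hence $\rho(1+\epsilon)\le1$, and the second constant is at most $2\epsilon$.

Suppose inductively that $\Omega_i\le\Omega_0$. Since $1+\tan\Omega_0\le\sqrt2/\cos\Omega_0$, we have $2\epsilon(1+\tan\Omega_i)\le\gamma/2$. Using $(1+\epsilon)^2\le(1-2\epsilon)^{-1}$, we obtain

$$\frac{\rho(1+\epsilon)^2}{1-2\epsilon\tan\Omega_i}\le\frac{1-\gamma}{1-2\epsilon(1+\tan\Omega_i)}\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2.$$

Theorem 4.2(a) gives the claim and closes the induction. ∎

The rank (1.2) does not depend on the desired accuracy, the mode sizes, the ranks of $A$, or gaps between the wanted eigenvalues. The asymptotic factor $\rho(1+\epsilon)^2$ tends to that of exact subspace iteration as $R$ grows.

The argument also gives a local result for nonnormal matrices. Suppose that $A$ has blocks $\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix}$ in the basis $[\Psi,\Psi_\perp]$, with $T_{11}$ invertible and $\|T_{11}^{-1}\|_2\|T_{22}\|_2\le\rho$. Then $A$ has constants $(\rho,\zeta)$ with $\zeta=\|T_{11}^{-1}T_{12}\|_2$. Under (4.7), the plain iteration therefore converges linearly whenever

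$$\rho(1+\epsilon)^2+\big(2\epsilon+(1+\epsilon)\zeta\big)\tan\Omega_0<1.$$

### 4.4. Approximately low-rank eigenvectors

We next weaken (4.7) to the assumption that

$$\text{every }\psi\in\mathcal U\text{ is within }\tau\|\psi\|\text{ of a tensor with TT ranks at most }r.\tag{4.9}$$

**Theorem 4.4.** *Assume (4.1) and (4.9), and put $\kappa=|\lambda_1/\lambda_m|$. If*

$$\epsilon+\tau\le\frac{\gamma\cos\Omega_0}{64},\qquad\kappa\tau\sqrt{m/\gamma}\le\frac1{12},$$

*then the plain iteration satisfies*

$$\tan\Omega_i\le\max\Big\{(1-\gamma/5)^i\tan\Omega_0,\ \ 4\kappa\tau\sqrt{m/\gamma}\Big\}.$$

The proof is in Appendix A. Arbitrary errors of size $\tau$ in each step would limit the accuracy to order $\tau/\gamma$. The orthogonality of the truncation error gives $\tau/\sqrt\gamma$ instead, and Theorem 6.2(b) shows that this dependence on $\tau$ and $\gamma$ is optimal.

### 4.5. Polynomial acceleration

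In this subsection we drop (4.1). The matrix $A$ is Hermitian, and the target is spanned by the eigenvectors of its $m$ smallest eigenvalues.

**Theorem 4.5.** *Suppose that $\lambda_1,\dots,\lambda_m\le a-\gamma(b-a)$, where $0<\gamma\le1$, and that the other eigenvalues lie in $[a,b]$. Assume (4.7) and $\Theta_0<\pi/2$. Let $\mathcal M$ have degree $k=\lceil5/\sqrt\gamma\,\rceil$.*

*(a) If $\mathcal F=\mathcal M$ and*

$$R\ge r+\frac{144(k+1)^2(d-1)r}{\cos^2\Omega_0},$$

*then $\tan\Omega_{i+1}\le\frac12\tan\Omega_i$ for all $i$.*

*(b) If $\mathcal F$ is the $\ell$-fold composition of $\mathcal M$, where $3^{\ell-1}\ge\sqrt m$, and*

$$R\ge r+\frac{144(k+1)^2m(d-1)r}{\cos^2\Theta_0},$$

*then $\tan\Theta_{i+1}\le\frac12\tan\Theta_i$ for all $i$.*

*Proof.* Put $\xi=2(k+1)\epsilon$. In Appendix B we show that $\mathcal M$ has constants $(e^\xi/4,\ \xi e^\xi)$.

In case (a), $\xi\le\cos\Omega_0/6$. In case (b), $\xi\le\cos\Theta_0/(6\sqrt m)$. In both cases $e^\xi\le4/3$, so by (4.6) the $\ell$-fold composition has constants $(\eta,\nu)=(3^{-\ell},2\xi)$.

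In case (a) we have $\eta=1/3$ and $\nu\tan\Omega_0\le1/3$. In case (b) we have $\eta\sqrt m\le1/3$ and $\nu\sqrt m\tan\Theta_0\le1/3$. The corresponding part of Theorem 4.2 gives the factor $1/2$, and induction finishes the proof. ∎

Part (b) gives the conclusion of [1, Theorem 4.4], with a rate and with no hypothesis on the errors. It is the better choice when many initial angles are large, because $\cos\Omega_0$ can be as small as $\cos^m\Theta_0$.

## 5. Computational cost

Let the TT-matrix ranks of $A$ be at most $r_A$ and the mode sizes at most $n$. TT-SVD of a tensor given with ranks $s$ costs $O(dns^3)$ operations [11].

The plain iteration truncates tensors of ranks at most $r_AR$ and $mR$. Under Theorem 4.3 it reaches $\tan\Theta_i\le\delta$ in $O(\gamma^{-1}\log(\tan\Omega_0/\delta))$ iterations.

In Algorithm 2 the averages $x_j$ and $y_j$ have ranks at most $(k+1)R$, so the tensors to be truncated have ranks $O(r_AkR)$. Under Theorem 4.5(a), the truncation rank and the rank of the averages can be taken to be

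$$O\Big(\frac{dr}{\gamma\cos^2\Omega_0}\Big)\qquad\text{and}\qquad O\Big(\frac{dr}{\gamma^{3/2}\cos^2\Omega_0}\Big).$$

As $\gamma\to0$, both lie below the rank that the plain iteration needs in the worst case. Each column requires $O(\gamma^{-1/2}\log(\tan\Omega_0/\delta))$ products with $A$.

Under Theorem 4.5(b), the total operation count is polynomial in $d$, $n$, $m$, $r$, $r_A$, $1/\gamma$, $1/\cos\Theta_0$ and $\log(1/\delta)$.

## 6. Examples and lower bounds

In this section the mode sizes are chosen large enough for each construction.

### 6.1. The largest principal angle can increase

**Proposition 6.1.** *Let $m\ge1$, $0<\rho<1$ and $0<t\le1$. For arbitrarily large $R$ there are a Hermitian $A$ satisfying (4.1) and (4.7), with $d=2$ and $r=1$, and an orthonormal Ritz basis $U$ of rank-two tensors with $\tan\Theta(U)=t$, such that one step of (3.1) gives*

$$\tan\Theta(Z)=\frac{\sqrt{2m+4}}3\,\rho\,t.$$

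*Proof.* Tensors of order two are matrices. For $L\ge1$, let $\mathcal I=\{1,2,3\}^m\times\{1,\dots,L\}$ and $R=1+|\mathcal I|/3$. Let $f_j$ be the diagonal matrix indexed by $\mathcal I$ whose entry at $x$ is $2$ if $x_j=1$ and $-1$ otherwise, divided by $\sqrt{2|\mathcal I|}$. The $f_j$ are orthonormal.

Let $g_1,\dots,g_m$ be matrices with a single entry 1, in distinct new rows and columns. Let $\psi_1,\dots,\psi_m$ be such matrices in one further row and $m$ further columns. Put

$$A=\sum_j\psi_j\psi_j^*+\rho\sum_j(f_jg_j^*+g_jf_j^*),\qquad u_j=\frac{\psi_j+tg_j}{\sqrt{1+t^2}},$$

where the outer products are taken in $\mathbb C^N$. The $u_j$ are orthonormal Ritz vectors, and $Au_j$ is a multiple of $\psi_j+\rho tf_j$.

Truncation turns this into $\psi_j+\rho tf_j^+$, where $f_j^+$ keeps the positive entries of $f_j$. The Gram matrix of the $f_j^+$ has diagonal entries $2/3$ and off-diagonal entries $2/9$. Its largest eigenvalue is $(2m+4)/9$. ∎

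When $\rho\sqrt{2m+4}>3$, the angle increases, so the truncation error violates (1.1) and every other sufficient condition for a decrease of $\Theta$. Yet Theorem 4.3 guarantees convergence once $L$ is large. The example also shows that the order $\sqrt m$ in Theorem 4.2(b) is necessary.

### 6.2. Optimality of the rank and of the accuracy

**Theorem 6.2.** *Let $d\ge2$, $m\ge1$ and $R\ge2$. In each of the following cases there are a positive semidefinite $A$ satisfying (4.1), with $\lambda_1=\dots=\lambda_m$, and a subspace with volume angle $\Omega$ that the plain iteration leaves fixed. The subspace is spanned by tensors of ranks at most $R$.*

*(a) $0<\gamma\le1/8$, $r\ge3$, $0<\Omega<\pi/2$, and*

$$R\le\frac{(d-1)(r-2)}{30\,\gamma^2\cos^2\Omega}.$$

*Here the target satisfies (4.7).*

*(b) $0<\tau<\sqrt{8\gamma}<1$ and $\sin\Omega=\tau/\sqrt{8\gamma}$. Here the target satisfies (4.9) with $r=1$.*

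*Proof.* Write $[i_1\cdots i_d]$ for a standard basis tensor. Fix $p\ge1$ and use the distinct index values $0,1,\dots,R-1$, $a_1,\dots,a_p$, $\bar a_1,\dots,\bar a_p$ and $b_2,\dots,b_m$. Define the orthonormal tensors

$$o=[0\cdots0],\qquad g=\frac1{\sqrt{R-1}}\sum_{i=1}^{R-1}[i\cdots i],\qquad h=\frac1{\sqrt{(d-1)p}}\sum_{j=1}^{d-1}\sum_{l=1}^p[0^{j-1}a_l\,\bar a_l\,0^{d-j-1}].$$

Put $s=\sin\Omega$ and $c=\cos\Omega$. For $0<\beta<\Omega$, put $\sigma=\sin\beta$ and define $\alpha\in(0,\pi/2)$ by $\cos\alpha\cos\beta=c$. Set

$$\psi=\cos\beta\,o+\sigma h,\qquad v=\cos\alpha\,o+\sin\alpha\,g,\qquad\mu=2\gamma s^2,\qquad t=\frac{\mu c}{(1-\mu)\sigma}.$$

The target $\mathcal U$ is spanned by $\psi$ and the tensors $[b_l0\cdots0]$. The starting subspace is spanned by $v$ and the same $[b_l0\cdots0]$. Its volume angle is $\Omega$, and $v$ has ranks $R$. We will arrange that

$$4\gamma s^2\Big(1+\frac{c^2}{\sigma^2}\Big)\le1,\qquad\frac t{\sqrt{(d-1)p}}<\min\Big\{\cos\alpha,\frac{\sin\alpha}{\sqrt{R-1}}\Big\}.\tag{6.1}$$

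*The matrix.* Let $f=(1-\mu)(v+th)-c\psi$. The choice of $t$ gives $f\perp\mathcal U$. Moreover $\langle f,v\rangle=s^2(1-2\gamma)>0$, and the first condition in (6.1) gives

$$\|f\|^2=s^2-2\mu+\mu^2\Big(1+\frac{c^2}{\sigma^2}\Big)\le s^2(1-3\gamma)\le(1-\gamma)\langle f,v\rangle.$$

Hence $A=\Pi+ff^*/\langle f,v\rangle$ is positive semidefinite, satisfies (4.1), and has $Av=(1-\mu)(v+th)$. The Ritz vectors are $v$, with Ritz value $1-\mu$, and rank-one eigenvectors with eigenvalue 1. It remains to show that $\mathfrak T(v+th)=v$.

*The truncation.* Suppose that the first $j-1$ steps of TT-SVD have removed exactly the terms of $h$ with position index less than $j$. The nonzero rows of the $j$th unfolding then have disjoint supports, so their norms are the singular values. They are:

- the $R-1$ rows $(i,\dots,i)$, of norm $\sin\alpha/\sqrt{R-1}$;
- the row $0^j$, of norm at least $\cos\alpha$;
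- the $p$ rows $0^{j-1}a_l$, of norm $t/\sqrt{(d-1)p}$.

By (6.1), step $j$ removes exactly the last group. Induction gives $\mathfrak T(v+th)=v$.

*Case (a).* Take $p=r-2$ and $\sigma=s/\sqrt2$. The $j$th unfolding of any vector in $\mathcal U$ is supported on the row $0^j$, the column $0^{d-j}$ and the $p$ rows $0^{j-1}a_l$. Thus (4.7) holds.

The first condition in (6.1) reads $4\gamma(s^2+2c^2)\le1$, which is true. Also $\cos\alpha\ge c$, $\sin^2\alpha\ge s^2-\sigma^2=\sigma^2$, and $t\le\frac{16}3\gamma c\sigma$. Therefore $t<\cos\alpha$, and

$$\frac{t^2(R-1)}{\sin^2\alpha}\le\frac{256}9\gamma^2c^2R<(d-1)p.$$

This is the second condition.

*Case (b).* Take $\sigma=\tau$, which is less than $s$. Removing the $h$ component from a vector in $\mathcal U$ leaves a tensor of rank at most one, so (4.9) holds. The first condition in (6.1) reads $(\tau^2+c^2)/2\le1$. The second holds for large $p$. ∎

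### 6.3. The truncated Chebyshev recurrence

For the interval $[-1,1]$, the filter of [1, Section 3.4] is

$$q_1=\mathfrak T(Aq_0),\qquad q_{j+1}=\mathfrak T\big(2\mathfrak T(Aq_j)-q_{j-1}\big).$$

The next example explains why Theorem 4.5 uses another recurrence.

**Proposition 6.3.** *Let $R\ge2$ and $0<\theta<\pi/2$. There is a Hermitian $A$, with $d=2$, a rank-one eigenvector for $\lambda_1=-1.01$ and all other eigenvalues in $[-1,1]$, with the following property. From a suitable rank-$R$ start at angle $\theta$, each application of this filter with degree 3 multiplies the tangent of the angle by more than $6/5$, until the tangent is at least $2\sqrt{R-1}$.*

*Proof.* Take diagonal matrices $\psi,g_1,\dots,g_L$ with disjoint supports. Here $\psi$ has one entry 1, and each $g_i$ has $R-1$ entries $(R-1)^{-1/2}$. Choose $0.45\le w_1<\dots<w_{L-1}\le0.5$ and $w_0=w_L=0$. Put

$$A\psi=\lambda_1\psi,\qquad Ag_i=w_{i-1}g_{i-1}+w_ig_{i+1},$$

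and $A=0$ on the orthogonal complement. Then $A$ has norm at most 1 on $\psi^\perp$.

Let $q_0=\psi+tg_i$, with $i\le L-2$ and $|t|<2\sqrt{R-1}$. Each vector to be truncated is a combination of $\psi$ and at most two of the $g_l$. Its $\psi$ entry has modulus at least 1, while the entries of the smaller of two $g_l$ terms have modulus at most $|t|/(2\sqrt{R-1})<1$. Thus truncation keeps $\psi$ and the larger $g_l$ term. With $c_j$ the Chebyshev polynomials, we obtain

$$\begin{aligned}q_1&=\lambda_1\psi+tw_ig_{i+1},\\ q_2&=\mathfrak T\big(c_2(\lambda_1)\psi+2tw_iw_{i+1}g_{i+2}-tg_i\big)=c_2(\lambda_1)\psi-tg_i,\\ q_3&=c_3(\lambda_1)\psi-3tw_ig_{i+1}.\end{aligned}$$

Since $|c_3(\lambda_1)|<1.1$, the tangent grows by a factor of at least $1.35/1.1>6/5$. After scaling, $q_3$ has the same form as $q_0$. Start with $i=1$ and $t=\tan\theta$, and take $L$ large. ∎

## 7. Conclusions

A bound on the norm of the truncation error, even the exact one, does not explain the convergence of rank-truncated subspace iteration. The volume angle does, because it can be controlled by estimates on individual columns. For an orthonormal eigenbasis and a low-rank target, this gives convergence at a fixed rank from any start with positive overlap. The dependence of that rank on the order, target rank, gap and overlap is optimal in the worst case. In the Hermitian case, a momentum filter gives square-root acceleration at an asymptotically smaller rank.

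We have not treated randomized or tangent-space truncation, or the momentum filter for approximately low-rank targets. We also do not know whether the plain iteration converges at a rank polynomial in $m$ when only the largest initial angle is controlled.

## Appendix A. Proof of Theorem 4.4

Put $\epsilon'=2(\epsilon+\tau)\le\gamma\cos\Omega_0/32$, and define

$$\Delta(w)^2=\|\Pi_\perp w\|^2+\tau^2\|\Pi w\|^2.$$

We first show that, with $e=w-\mathfrak T(w)$,

$$\|\Pi_\perp\mathfrak T(w)\|\le(1+\epsilon')\Delta(w),\qquad\|\Pi e\|\le\epsilon'\Delta(w).\tag{A.1}$$

Choose $\phi$ with ranks at most $r$ and $\|\Pi w-\phi\|\le\tau\|\Pi w\|$. Then $\|w-\phi\|\le\sqrt2\,\Delta(w)$. Using $\langle w,e\rangle=\|e\|^2$ and Lemma 2.1(3),

$$\begin{aligned}\|\mathfrak T(w)-\Pi w\|^2&=\|\Pi_\perp w\|^2-\|e\|^2+2\operatorname{Re}\langle\Pi w,e\rangle\\&\le\|\Pi_\perp w\|^2-\|e\|^2+2\tau\|\Pi w\|\|e\|+4\epsilon(1+\epsilon)\Delta(w)^2\\&\le(1+2\epsilon)^2\Delta(w)^2.\end{aligned}$$

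This gives the first inequality in (A.1).

For the second, let $y\in\mathcal U$ be a unit vector. Choose $y'$ with ranks at most $r$ and $\|y-y'\|\le\tau$. Replacing $y'$ by the projection of $y$ onto its span, we may assume $\|y'\|\le1$. Parts (1) and (4) of Lemma 2.1 give $|\langle y,e\rangle|\le(\sqrt2\,\epsilon+2\tau)\Delta(w)$, as required.

Now scale $A$ so that $|\lambda_m|=1$. Consider one iteration, with orthonormal basis $U$ and output $Z$. Put

$$S=\|\Psi_\perp^*U\|_F,\qquad S_*=3\kappa\tau\sqrt{m/\gamma}\le\tfrac14,\qquad\bar S=\max\{S,S_*\}.$$

Let $w_j=A\mathfrak T(u_j)$. Since $\|\mathfrak T(u_j)\|\le1$, (A.1) gives

$$\sum_j\Delta(u_j)^2\le S^2+m\tau^2\le\tfrac{10}9\bar S^2,$$

$$\sum_j\Delta(w_j)^2\le(1+\epsilon')^2\big(\rho^2S^2+2m\kappa^2\tau^2\big)\le(1+\epsilon')^2\big(1-\tfrac38\gamma\big)^2\bar S^2\le\bar S^2.$$

Here we used $2m\kappa^2\tau^2\le\gamma\bar S^2/4$ and $\rho^2+\gamma/4\le(1-\frac38\gamma)^2$. Applying (A.1) to both truncations yields

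$$\|\Psi_\perp^*Z\|_F\le\eta\bar S,\qquad\|\Lambda^{-1}\Psi^*Z-\Psi^*U\|_F\le\nu\bar S,$$

with

$$\eta=\frac{1-3\gamma/8}{1-\gamma/16}<1,\qquad\nu=\tfrac3{32}\gamma\cos\Omega_0.$$

Assume inductively that $\tan\Omega_i\le1/\cos\Omega_0$. If $S\ge S_*$, then (4.4) holds with $G=\Lambda$, and

$$\frac\eta{1-\nu\tan\Omega_i}\le\frac{1-3\gamma/8}{1-5\gamma/32}\le1-\frac\gamma5.$$

Theorem 4.2(a) gives $\tan\Omega_{i+1}\le(1-\gamma/5)\tan\Omega_i$.

If $S<S_*$, then

$$\sigma_m(\Lambda^{-1}\Psi^*Z)\ge\sqrt{1-S_*^2}-\nu S_*\ge0.9,$$

so $\|T_Z\|_F\le S_*/0.9$. By (4.2),

$$\tan^2\Omega_{i+1}\le\exp\big(\|T_Z\|_F^2\big)-1\le\big(\tfrac43S_*\big)^2.$$

In both cases $\tan\Omega_{i+1}\le\max\{(1-\gamma/5)\tan\Omega_i,\ \frac43S_*\}$. Since $\frac43S_*<1$, the induction hypothesis is preserved, and the theorem follows. ∎

## Appendix B. Constants of the momentum filter

We work under the assumptions of Theorem 4.5, with $\xi=2(k+1)\epsilon$. A bar denotes projection by $\Pi_\perp$. On $\mathcal U^\perp$ we have $0\preceq H\preceq I$, and there we write $\|x\|_H^2=\langle x,Hx\rangle$. Put

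$$w_j=z_j-\alpha_jHx_j,\qquad e_j=w_j-z_{j+1},\qquad L_j=a_j\|\bar y_j\|_H^2+\|\bar z_j\|^2.$$

The last quantity is the usual Lyapunov function for accelerated gradient methods, restricted to $\mathcal U^\perp$.

*The unwanted component.* We use

$$\bar y_{j+1}-\bar x_j=\beta_j(\bar z_{j+1}-\bar z_j),\qquad a_{j+1}\beta_j^2\le1,\qquad a_{j+1}\bar y_{j+1}=a_j\bar y_j+\alpha_j\bar z_{j+1}.$$

Expanding about $\bar x_j$ gives

$$\begin{aligned}a_{j+1}\|\bar y_{j+1}\|_H^2&\le-a_{j+1}\|\bar x_j\|_H^2+2\operatorname{Re}\langle H\bar x_j,\,a_j\bar y_j+\alpha_j\bar z_{j+1}\rangle+\|\bar z_{j+1}-\bar z_j\|^2\\&\le a_j\|\bar y_j\|_H^2+2\operatorname{Re}\langle\alpha_jH\bar x_j,\bar z_{j+1}\rangle+\|\bar z_{j+1}-\bar z_j\|^2.\end{aligned}$$

The second line uses $2\operatorname{Re}\langle H\bar x_j,\bar y_j\rangle\le\|\bar x_j\|_H^2+\|\bar y_j\|_H^2$. Substituting $\alpha_jH\bar x_j=\bar z_j-\bar z_{j+1}-\bar e_j$, we obtain

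$$L_{j+1}\le L_j-2\operatorname{Re}\langle\bar e_j,\bar z_{j+1}\rangle.$$

Since $e_j\perp z_{j+1}$, Lemma 2.1(3) with $\phi=\Pi w_j$ gives

$$-\operatorname{Re}\langle\bar e_j,\bar z_{j+1}\rangle=\operatorname{Re}\langle e_j,\Pi z_{j+1}\rangle=\operatorname{Re}\langle e_j,\Pi w_j\rangle-\|\Pi e_j\|^2\le\epsilon(1+\epsilon)\|\bar w_j\|^2.$$

Next,

$$\bar w_j=(I-\alpha_j\beta_jH)\bar z_j-\alpha_j(1-\beta_j)H\bar y_j,$$

where $\alpha_j\beta_j\le1$ and $\alpha_j^2(1-\beta_j)^2\le a_j$. Hence

$$\|\bar w_j\|\le\|\bar z_j\|+\sqrt{a_j}\,\|\bar y_j\|_H\le\sqrt{2L_j}.$$

It follows that $L_{j+1}\le(1+2\epsilon)^2L_j$.

By (4.8), $\sqrt{L_0}\le(1+\epsilon)\|\bar u\|$, so $\sqrt{L_j}\le e^{(2j+1)\epsilon}\|\bar u\|$. Since $y_k$ is a convex combination of $z_1,\dots,z_k$, we have $\|\bar y_k\|\le e^{(2k+1)\epsilon}\|\bar u\|$. One more use of (4.8) gives

$$\|\Pi_\perp\mathcal M(u)\|\le e^\xi\|\bar u\|.\tag{B.1}$$

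By (4.8), the target components of the $k+2$ truncation errors have norms whose sum is at most

$$(2+\sqrt2\,k)\,\epsilon\,e^\xi\|\bar u\|\le\xi e^\xi\|\bar u\|.\tag{B.2}$$

*The target component.* On the $i$th wanted eigenvector, $H$ acts as a scalar $-h_i$ with $h_i\ge\gamma$. The recurrence for this coordinate is linear with nonnegative coefficients.

Run it without truncation from $y_0=z_0=1$, and call the output $p_i$. In this run $x_j,y_j,z_j\ge1$, so $z_j\ge1+h_ia_j$. Since $\alpha_ja_{j+1}\ge(a_{j+1}^2-a_j^2)/2$,

$$p_i=\frac1{a_k}\sum_{j<k}\alpha_jz_{j+1}\ge1+\frac{h_ia_k}2\ge1+\frac{\gamma k^2}8>4.$$

A unit error in step $j$ changes $(z_{j+1},y_{j+1})$ by $(1,\beta_j)$. This pair is entrywise at most the state of the run just described. By nonnegativity of the coefficients, its effect on the output lies in $[0,p_i]$. The same holds for the initial and final truncations.

With $G=\operatorname{diag}(p_1,\dots,p_m)$, the vector $G^{-1}\Psi^*\mathcal M(u)-\Psi^*u$ is therefore a sum of the target components of the errors, each multiplied by a diagonal matrix of norm at most 1. By (B.2), its norm is at most $\xi e^\xi\|\bar u\|$. Together with (B.1) and $\|G^{-1}\|_2\le1/4$, this shows that $\mathcal M$ has constants $(e^\xi/4,\ \xi e^\xi)$. ∎
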